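# Functional Variance Processes When Subjects Share an Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional variance process assigns to each subject a smooth trajectory of log noise variance. Existing theory recovers these trajectories by assuming that the log squared errors are white. We replace whiteness by replication. There are $n$ subjects, each measured at $m$ equispaced times, and they share one unknown $m\times m$ error covariance matrix. Its diagonal entries are at most 1 and its eigenvalues are at least $c\in(0,1)$. No stationarity, mixing or decay of correlations is assumed.

For Gaussian errors, $\alpha$-Hölder signals ($\alpha\le1$) and $\beta$-Hölder log variances, the minimax mean integrated squared error for an individual trajectory, centered across subjects, has exact order
$$\frac1{n+\log m}+m^{-2\beta/(2\beta+1)}+m^{-4\alpha}.$$
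In particular, two curves suffice for consistency. When $n\to\infty$ and the last two terms are $o(1/n)$, the risk is at most $\{6+o(1)\}/n$. If also $n/\log m\to\infty$, the constant 6 is sharp in the limit $c\to0$.

For i.i.d. uniformly Lipschitz trajectories with $n\to\infty$ and $n/m\to0$, principal component analysis of the variance process has the same limit theory as if its trajectories were observed. This result needs only a variance bound for quadratic forms in place of Gaussianity.

KEY WORDS: Correlated Errors, Functional Data Analysis, Minimax Risk, Principal Component, Variance Function.

## 1. INTRODUCTION

Variance functions are usually estimated by local averaging of squared residuals or differences. For independent errors the limits of this approach are well understood. Wang, Brown, Cai and Levine (2008) found the minimax rate $m^{-2\beta/(2\beta+1)}+m^{-4\alpha}$ for an equispaced design, and Shen, Gao, Witten and Han (2020) treated random designs. Work on dependent errors imposes structure, such as a long memory moving average (Guo and Koul 2008) or an underlying stationary signal (Meynard and Torrésani 2018).

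Müller, Stadtmüller and Yao (2006) made the variance function a random object. Each curve in a sample carries its own smooth log variance, and the principal components of this functional variance process describe how subjects differ. Their method smooths log squared residuals, which are modeled as the variance trajectory plus white noise. They gave consistency results and left inference as an open problem. Chou and Chiou (2026) recently obtained convergence rates for the scores, and for regressions on them, in the same white noise model.

The motivating data of Müller et al. were seismograms, and for oscillating records whiteness is a serious restriction. A correlated Gaussian process has a random envelope of its own. Local averaging reports this envelope as a variance process even when all subjects have the same constant variance. This raises a basic question: can subject-specific variance be separated from correlation of unknown form, and at what cost?

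We answer it for errors whose covariance matrix is common to the subjects and has a bounded diagonal and eigenvalues bounded below. This matrix has $m(m+1)/2$ free entries, while the number of curves may be as small as two. For Gaussian errors and Hölder trajectories, the cost is an additional term $1/(n+\log m)$ in the minimax risk. When this term dominates and $n$ is much larger than $\log m$, its constant tends to 6 as the eigenvalue bound tends to zero. For Lipschitz trajectories with $m$ much larger than $n$, there is no first-order cost for population principal components.

The closest earlier work is in multivariate analysis. With zero signals and variances constant in time, our model is the scale mixture underlying Tyler's (1987) scatter estimator. Its weights concentrate when the dimension is a fraction of $n$ (Zhang, Cheng and Singer 2016; Romanov, Kur and Nadler 2023), which essentially gives the order $1/n$ in that special case. Those results do not concern varying trajectories, and they do not say whether long records allow anything better. Zhou (2014) estimates row and column covariances from one matrix, with errors governed by ratios such as $\|\Sigma\|_F/\operatorname{tr}\Sigma$, which need not be small here. Descary and Panaretos (2019) separate smooth functional variation from noise with a banded covariance.

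We borrow three devices: the small-ball method of Koltchinskii and Mendelson (2015), the triangular equivariance of James and Stein (1961), and the moment matching of Wang et al. (2008).

Section 2 gives the model and Section 3 outlines the estimators. The results are in Section 4, followed by examples and discussion. Appendix A.1 defines the estimators, A.2 lists assumptions and notation, and A.3 contains the proofs.

## 2. DECOMPOSING DATA WITH CORRELATED NOISE

We observe
$$X_{ij}=S_i(j/m)+\exp\{V_i(j/m)/2\}\,\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}$$
with $n,m\ge2$. The signals $S_i$ are $\alpha$-Hölder, $0<\alpha\le1$. The log variances $V_i$ lie in a bounded $\beta$-Hölder ball, $\beta>0$. These trajectories are treated as fixed, except in Theorem 3. Random trajectories independent of the errors are covered by conditioning.

The error vectors $\varepsilon_i\in\mathbb R^m$ are independent and centered, with a common unknown covariance matrix satisfying
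$$\max_j\Sigma_{jj}\le1,\qquad \Sigma\succeq cI,\qquad 0<c<1.\tag{2}$$
For Gaussian errors, the second condition says that the noise contains a white component of variance $c$. The rest of the noise can be correlated in any way, and $\|\Sigma\|$ can be of order $m$.

Some link between subjects is necessary, since a separate unrestricted $\Sigma$ for each subject could absorb $V_i$. A common $\Sigma$ can still absorb a function common to all the $V_i$. The target is therefore
$$V_i^\circ=V_i-n^{-1}\sum_{l=1}^nV_l .$$
These centered trajectories determine the sample covariance, eigenfunctions and scores of the variance process. Define
$$R_{n,m}=\inf_{\hat V}\ \sup\ \max_i\ E\int_0^1\{\hat V_i(t)-V_i^\circ(t)\}^2dt,\tag{3}$$
where the supremum is over the Hölder classes and all Gaussian error laws satisfying (2).

## 3. ESTIMATION OF VARIANCE TRAJECTORIES

We first reduce the signals by taking differences,
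$$Y_{ij}=(X_{i,2j}-X_{i,2j-1})/2,\qquad t_j=2j/m,\quad j\le m/2 .$$
Each estimator applies one norm to several subjects on a window near $t$. If the norm of the error vector is nearly nonrandom, its unknown size cancels between subjects. The task is to find such a norm without knowing $\Sigma$.

1. *Peak estimator.* With very few curves, use the maximum norm. A Gaussian maximum has bounded variance under any correlation, while (2) forces its mean to grow.

2. *Matching estimator.* With more curves, use a regularized Mahalanobis norm learned from other subjects. Their curves are also multiplied by low-degree polynomials, so that the norm works under every smooth modulation. Estimate $V_i-V_l$ by the smooth function that best equalizes the norms of subjects $i$ and $l$ on adjacent windows.

3. *Refined estimator.* Correct the matching estimator by a weighted sum of Mahalanobis forms on nested windows, of all lengths up to nearly $n$. An ideal single form of dimension $\tau n$ has asymptotic relative variance $2/\{\tau(1-\tau)n\}\ge8/n$. Combining dimensions reduces 8 to 6.

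4. *Covariance estimator.* Split the subjects into halves and learn the norm for each half from the other. Apply ordinary functional principal component analysis to the logarithms of the squared norms.

## 4. ASYMPTOTIC RESULTS

Assumptions (A1)–(A4) are stated in Appendix A.2. Constants may depend on $\alpha,\beta,c$, the Hölder radius $M$ and the moment constant $\kappa$, and the estimators may use these quantities.

**Theorem 1.** *For Hölder trajectories (A1), a common covariance satisfying (2) (A2), and Gaussian errors (A3), uniformly in $n,m\ge2$,*
$$R_{n,m}\asymp\frac1{n+\log m}+m^{-2\beta/(2\beta+1)}+m^{-4\alpha}.\tag{4}$$
*The upper bound also holds for the mean squared error at every $t$. With $1/n$ in place of the first term, it remains valid when Gaussianity is replaced by the quadratic form condition (A4).*

The last two terms are the rate for independent errors. Hence unknown correlation costs nothing in rate once $n\gtrsim\min\{m^{2\beta/(2\beta+1)},m^{4\alpha}\}$, a number of curves that is $o(m)$. Below this threshold, longer records improve the rate only through $\log m$.

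The next result identifies the constant in the term $1/n$.

**Theorem 2.** *Assume (A1)–(A3), so that the errors are Gaussian. Let $n\to\infty$ with $n\{m^{-2\beta/(2\beta+1)}+m^{-4\alpha}\}\to0$.*

*(a) For every fixed $c\in(0,1)$, $\limsup nR_{n,m}\le6$.*

*(b) Suppose also that $n/\log m\to\infty$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that $\liminf nR_{n,m}\ge6-\epsilon$ for every fixed $c\le c_\epsilon$.*

A Gaussian log variance estimated from $N$ independent measurements has asymptotic variance $2/N$. In the worst case described by Theorem 2, a sample of $n$ long curves thus gives each subject the equivalent of $n/3$ independent measurements.

We turn to population inference. Let $\mu$ and $G$ be the mean and covariance functions of a random variance trajectory $V$. Let $G_n=n^{-1}\sum_iV_i^\circ\otimes V_i^\circ$ be the sample covariance of the unobserved trajectories, and put $b=\min(\beta,1)$.

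**Theorem 3.** *Let the pairs $(S_i,V_i)$ be i.i.d., independent of the errors, and satisfy (A1) almost surely. Let the errors, not necessarily Gaussian, satisfy (A2) and (A4). The covariance estimator $\hat G=n^{-1}\sum_i\check V_i\otimes\check V_i$ of Appendix A.1 satisfies*
$$E\|\hat G-G_n\|_{L^2([0,1]^2)}\le C\{n^{-1}+m^{-b/(b+1)}+m^{-2\alpha}\}.\tag{5}$$
*If $n\to\infty$ and $\sqrt n\{m^{-b/(b+1)}+m^{-2\alpha}\}\to0$, then:*

*(a) $\sqrt n(\hat G-G)$ converges weakly in $L^2$ to a centered Gaussian element with the covariance of $(V-\mu)\otimes(V-\mu)$.*

*(b) For each simple positive eigenvalue of $G$, the estimated eigenvalue and sign-aligned eigenfunction have the same root-$n$ limit laws as those of $G_n$.*

*(c) For independent standard normal multipliers $g_i$, the conditional law of $n^{-1/2}\sum_ig_i(\check V_i\otimes\check V_i-\hat G)$ converges weakly, in probability, to the limit in (a).*

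For Lipschitz signals and log variances, the growth condition is $n/m\to0$.

## 5. APPLICATIONS TO CORRELATED RECORDS

### 5.1 A spurious variance process

Let $S_i=V_i=0$ and
$$\varepsilon_{ij}=\sqrt c\,z_{ij}+\sqrt{1-c}\,(-1)^j\eta_i(j/m),$$
where the $z_{ij}$ are independent standard normal variables and the $\eta_i$ are independent copies of a smooth centered Gaussian process with unit variance. Then (2) holds.

Local averages of $\log X_{ij}^2$ near $t$ converge to $f(\eta_i(t))$, where $f(x)=E\log(\sqrt c\,z+\sqrt{1-c}\,x)^2$ is not constant. Smoothing log squared errors therefore finds a nondegenerate variance process, although $G=0$. By (5), $\hat G\to0$ as $n,m\to\infty$.

### 5.2 Twice differentiable trajectories

For trajectories with two bounded derivatives, take $\alpha=1$ and $\beta=2$. The Gaussian minimax rate is then
$$(n+\log m)^{-1}+m^{-4/5}.$$
Subject to (2), the same estimators cover long memory, time-varying autoregressions, echoes and periodic interference. On the order of $m^{4/5}$ curves are necessary and sufficient to attain the independent-error rate uniformly over (2).

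## 6. DISCUSSION AND CONCLUSIONS

A functional variance process can be recovered without a model for serial dependence, provided the subjects share a covariance satisfying (2). Replication takes over the role that whiteness has played so far.

Several questions remain. We have not found the exact constant for fixed $c$, or at the transition $n\asymp m^{2\beta/(2\beta+1)}$. The least favorable perturbation behind the first term in (4) is constant in time, so a subject's variance shape alone may be easier to estimate. We do not claim that the growth condition in Theorem 3 is necessary. Data-driven tuning and finite-sample performance have not been studied here.

## Appendix

### A.1 Estimation procedures

A *window* is a run of consecutive indices $j$. It is *at $t$* if one of its times $t_j$ is within $2/m$ of $t$. Vectors are restricted to the window in use, and functions of time act on them as diagonal matrices. On a window of length $p$, put
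$$u=\operatorname{diag}\{0,1/p,\dots,(p-1)/p\},\qquad |x|_A^2=x^TAx/p .$$
Let $k_0=\lceil\beta\rceil-1$, and let $\mathcal H(L)$ be the Hölder ball of radius $L$ defined in A.2. For a reference set $\mathcal R$ of $N\ge n/3$ subjects, define
$$\Omega=I+\frac1N\sum_{l\in\mathcal R}1\{|Y_l|^2\le C_0p\}\sum_{a=0}^{2k_0}(u^aY_l)(u^aY_l)^T.\tag{6}$$
The large constant $C_0$ and a small constant $c_0\le1/3$ are fixed in Lemma 1. If $n$ or $m$ is too small for a construction to be defined, the estimator is zero.

*Peak estimator.* On a window at $t$ of length $\lfloor\sqrt m\rfloor$, truncate $2\log(|Y_i|_\infty/|Y_l|_\infty)$ to $[-2M,2M]$. Sum over $l\ne i$ and divide by $n$.

*Matching estimator.* Let $p=\lfloor\min\{c_0n,m^{2\beta/(2\beta+1)}\}\rfloor$. Take $K$ adjacent windows of length $p$, one of them at $t$, where $K$ is a large constant. On window $k$, let $A_k=\Omega_k^{-1}$, with all subjects other than $i,l$ as the reference set. Choose measurably
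$$\hat U_{il}\in\arg\min_{U\in\mathcal H(2M)}\ \max_{k\le K}\Big|\,|e^{-U/2}Y_i|_{A_k}-|Y_l|_{A_k}\Big|.\tag{7}$$
The criterion is continuous and $\mathcal H(2M)$ is compact in the supremum norm. Set $\hat V_i(t)=n^{-1}\sum_{l\ne i}\hat U_{il}(t)$.

*Refined estimator.* Fix small $\gamma,\lambda>0$ and large integers $g,K$. Partition the subjects other than $i$ into groups of sizes between $g$ and $2g$. For a group $\mathcal C$, let $\mathcal R$ consist of the $N$ subjects outside $\mathcal C\cup\{i\}$.

Within the $K$ short windows, take a long window at $t$ of length $P=\lfloor(1-\gamma)N\rfloor$. Let $\Omega_*$ be the restriction of $\operatorname{diag}(\Omega_1,\dots,\Omega_K)$ to it. Compute the matching estimators $\tilde V_l(t)$ from the subsample $\mathcal R$ alone, and put
$$y_l=e^{-\tilde V_l(t)/2}Y_l,\qquad \tilde\Sigma=N^{-1}\sum_{l\in\mathcal R}y_ly_l^T .$$
Write $[H]_k^{-1}$ for the inverse of the leading $k\times k$ block of $H$, padded with zeros. With $\tau_k=k/(N+1)$, define
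$$A=\sum_{k=1}^Pw_k[\tilde\Sigma+\lambda\Omega_*]_k^{-1},\qquad w_k=6(1-\tau_k)^2/N.\tag{8}$$
For $l\in\mathcal C$, compute $\hat U_{li}$ with reference set $\mathcal R$, and let
$$U_l^*=\hat U_{li}(t)+\log\big\{|e^{-\hat U_{li}/2}Y_l|_A^2\big/|Y_i|_A^2\big\},\tag{9}$$
truncated at $\pm(2M+2)$. The estimate of $V_i^\circ(t)$ is $-n^{-1}\sum_{l\ne i}U_l^*$.

*Covariance estimator.* Use (6) with $k_0=0$ and $p=\lfloor\min\{c_0n,m^{b/(b+1)}\}\rfloor$ on a window at $t$. Each half of the sample is the reference set for the other. Let $Z_i(t)$ be $\log|Y_i|^2_{\Omega^{-1}}$, truncated in absolute value at a sufficiently large constant. Let $\check V_i$ be $Z_i$ minus the average of the $Z_l$ in its own half.

### A.2 Assumptions and Notations

The ball $\mathcal H(L)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,k_0$ are bounded by $L$ and whose $k_0$th derivative is $(\beta-k_0)$-Hölder with constant $L$.

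**(A1)** $V_i\in\mathcal H(M)$ and $|S_i(s)-S_i(t)|\le M|s-t|^\alpha$.

**(A2)** The $\varepsilon_i$ are independent and centered, with a common covariance $\Sigma$ satisfying (2).

**(A3)** The $\varepsilon_i$ are Gaussian.

**(A4)** For $z_i=\Sigma^{-1/2}\varepsilon_i$ and every symmetric $B$, $\operatorname{var}(z_i^TBz_i)\le\kappa\operatorname{rank}(B)\|B\|^2$.

Condition (A4) holds for every linear image of independent standardized variables with bounded fourth moments. In particular, (A3) implies (A4). Taking $B$ of rank one gives $E(w^T\varepsilon_i)^4\le(1+\kappa)(w^T\Sigma w)^2$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The constant $C$ may change from line to line. With $\sigma_i=e^{V_i/2}$, (A1) gives
$$Y_i=\sigma_i(\zeta_i+e_i),\qquad \zeta_i=\xi_i+s_i,\qquad \xi_{ij}=(\varepsilon_{i,2j}-\varepsilon_{i,2j-1})/2,\tag{10}$$
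where $s_i$ is nonrandom, $|s_{ij}|\le Cm^{-\alpha}$ and $|e_{ij}|\le Cm^{-b}|\varepsilon_{i,2j-1}|$. The covariance $\Lambda$ of $\xi_i$ on any window satisfies $\Lambda_{jj}\le1$ and $\Lambda\succeq(c/2)I$.

For a window of length $p$, let $W_i$ be 1 plus $p^{-1/2}$ times the Euclidean norm of the $2p$ errors of subject $i$ that enter it. Then $EW_i^4\le C$ and $|Y_i|\le C\sqrt p\,W_i$. Under (A3), all moments of $W_i$ are bounded.

Put $h=p/m$ and $r=p^{-1/2}+m^{-2\alpha}$. If $p\le m^{2\beta/(2\beta+1)}$, then
$$h^\beta\le p^{-1/2},\qquad m^{-b}\le p^{-1/2}.\tag{11}$$
Let $\Phi=\{e^{U/2}:U\in\mathcal H(3M)\}$. By Taylor's theorem, each $\phi\in\Phi$ is within $Ch^\beta$ on the window of a polynomial $\pi_\phi$ in $u$, of degree at most $k_0$ and with bounded coefficients.

Call a $p\times p$ matrix $A$ *stable* if
$$0\preceq A\preceq CI,\qquad \operatorname{tr}A\ge p/C,\qquad \|A^{1/2}\phi\Lambda^{1/2}\|\le C\quad(\phi\in\Phi).\tag{12}$$
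The seminorm $\nu_A(f)=\{p^{-1}\operatorname{tr}(Af\Lambda f)\}^{1/2}$ then satisfies
$$\nu_A(f)\le C\sup|f|,\qquad \nu_A(\phi)\ge1/C\quad(\phi\in\Phi).\tag{13}$$

### A.3 Proofs

Lemmas 1–3 assume (A1), (A2), (A4) and $1\le p\le\min\{c_0n,m^{2\beta/(2\beta+1)}\}$.

**Lemma 1.** *For suitable $c_0,C_0$, there is an event $\mathcal G$, determined by the reference subjects, with $\Pr(\mathcal G^c)\le Ce^{-n/C}$, on which*
$$I\preceq\Omega,\qquad \operatorname{tr}\Omega\le Cp,\qquad f\Lambda f\preceq C\Omega\quad\text{for } f\in\Phi\cup\{1,u,\dots,u^{k_0}\}.$$
*In particular, $\Omega^{-1}$ is stable on $\mathcal G$.*

*Proof.* The first two bounds follow from (6). For each $w$, we have $E(w^T\zeta_l)^2\ge w^T\Lambda w$ and $E(w^T\zeta_l)^4\le C\{E(w^T\zeta_l)^2\}^2$. The Paley–Zygmund inequality gives $a_0>0$ such that
$$\Pr\{(w^T\zeta_l)^2\ge w^T\Lambda w/2\}\ge2a_0 .$$
The sets $\{x:(w^Tx)^2\ge y\}$ form a class of VC dimension at most $Cp$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{p/N}$ (Boucheron, Lugosi and Massart 2013, Chapter 13). The symmetrization argument for this bound requires only independence.

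Choose $c_0$ small and apply the bounded differences inequality. Except with probability $Ce^{-n/C}$, for every $w$ the displayed event holds for at least $a_0N$ reference subjects.

Choose $C_1$ with $\Pr(W_l>C_1)\le a_0/4$. By Hoeffding's inequality, at most $a_0N/2$ reference subjects have $W_l>C_1$, again except with exponentially small probability. On the intersection $\mathcal G$ of these two events,
$$w^T\Lambda w\le\frac CN\sum_{l\in\mathcal R:\,W_l\le C_1}(w^T\zeta_l)^2\quad\text{for all }w.\tag{14}$$
Choose $C_0$ so that all subjects in this sum are retained in (6).

For such a subject, approximate $\sigma_l^{-1}\in\Phi$ by its Taylor polynomial. By (10) and (11), for $a\le k_0$,
$$u^a\zeta_l=\sum_{a'=0}^{k_0}\theta_{la'}u^{a+a'}Y_l+x_l,\qquad |\theta_{la'}|\le C,\quad |x_l|\le C .$$
Applying (14) to $u^aw$ gives $u^a\Lambda u^a\preceq C\Omega$. For $\phi\in\Phi$, the matrix $(\phi-\pi_\phi)\Lambda(\phi-\pi_\phi)$ has trace at most $Cph^{2\beta}\le C$, so also $\phi\Lambda\phi\preceq C\Omega$. Finally, $\operatorname{tr}\Omega^{-1}\ge p^2/\operatorname{tr}\Omega$. ∎

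**Lemma 2.** *(a) Let $A$ be fixed and stable. Let $f,f'$ be bounded multipliers, each satisfying the last inequality in (12). Then*
$$p^{-1}(f\zeta_i)^TA(f'\zeta_i)=p^{-1}\operatorname{tr}(Af'\Lambda f)+Q+Q'+O(m^{-2\alpha}).\tag{15}$$
*Here $Q$ is the centered quadratic form in $\xi_i$, $Q'$ is linear in $\xi_i$, $EQ^2\le C/p$, and $EQ'^2\le Cm^{-2\alpha}/p$.*

*(b) Let $A=\Omega^{-1}$ and $i\notin\mathcal R$, and put*
$$\delta_i=\sup_{\phi\in\Phi}\big|\,|\phi\sigma_i^{-1}Y_i|_A-\nu_A(\phi)\big|.$$
*On $\mathcal G$, conditionally on the reference subjects, $E\delta_i^2\le Cr^2$.*

*Under (A3), the corresponding bounds hold in every $L^q$, $q<\infty$.*

*Proof.* (a) Expand $\zeta_i=\xi_i+s_i$. In terms of $\Sigma^{-1/2}\varepsilon_i$, the symmetrized matrix of the quadratic part has rank at most $2p$ and norm at most $C/p$, so (A4) applies. A linear term has variance
$$p^{-2}|\Lambda^{1/2}fAf's_i|^2\le Cm^{-2\alpha}/p .$$
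The nonrandom term is $O(m^{-2\alpha})$. This part does not use the upper bound on $p$.

(b) By (10), (11) and (13),
$$\big|\,|\phi\sigma_i^{-1}Y_i|_A-|\pi_\phi\zeta_i|_A\big|\le Cp^{-1/2}W_i,\qquad |\nu_A(\phi)^2-\nu_A(\pi_\phi)^2|\le Cp^{-1/2}.$$
The difference $|\pi_\phi\zeta_i|_A^2-\nu_A(\pi_\phi)^2$ is a linear combination, with bounded coefficients, of the deviations in (15) for $f=u^a$, $f'=u^{a'}$ and $a,a'\le k_0$. Lemma 1 permits these choices, and there are finitely many of them. Hence
$$\sup_{\phi\in\Phi}\big|\,|\pi_\phi\zeta_i|_A^2-\nu_A(\phi)^2\big|$$
has $L^2$ norm at most $Cr$. Since $\nu_A(\phi)\ge1/C$, the same bound holds without the squares.

The last assertion follows from the equivalence of moments of Gaussian polynomials of degree two. ∎

**Lemma 3.** *Let $\mathcal I$ be the smallest interval containing $t$ and the $K$ windows in (7). Put $\Delta=V_i-V_l-\hat U_{il}$, and let $\omega$ be its largest oscillation over subintervals of $\mathcal I$ of length $4h$. Let $\mathcal G$ be the intersection of the $K$ events of Lemma 1. For $K\ge K_0$, with $K_0$ and $C$ independent of $K$,*
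$$\big\|1_{\mathcal G}\sup_{\mathcal I}|\Delta|\big\|_{L^2}\le C(K^{1/2}r+K^\beta h^\beta),\qquad \|1_{\mathcal G}\,\omega\|_{L^2}\le C(K^{-1/2}r+K^\beta h^\beta).$$
*Under (A3), the same holds in every $L^q$, $2\le q<\infty$.*

*Proof.* Let $\delta$ be the maximum of $\delta_i$ and $\delta_l$ over the $K$ windows. Then $\|1_{\mathcal G}\delta\|_{L^2}\le CK^{1/2}r$, and likewise in $L^q$ under (A3).

At $U=V_i-V_l$, the criterion in (7) is at most $2\delta$. Since $\sigma_le^{\Delta/2}=e^{(V_i-\hat U_{il})/2}\in\Phi$, minimality gives
$$|\nu_{A_k}(\sigma_le^{\Delta/2})-\nu_{A_k}(\sigma_l)|\le4\delta,\qquad k\le K .$$
If $s\in\mathcal I$ is within $2/m$ of window $k$, then (13) gives
$$\nu_{A_k}(\sigma_le^{\Delta/2})=e^{\Delta(s)/2}\nu_{A_k}(\sigma_l)+O(\omega).$$
Since $|\Delta|\le4M$ and $\nu_{A_k}(\sigma_l)\ge1/C$, it follows that
$$\sup_{\mathcal I}|\Delta|\le C(\delta+\omega).\tag{16}$$

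We also have
$$\omega\le C\big(K^{-1}\sup_{\mathcal I}|\Delta|+K^\beta h^\beta\big).\tag{17}$$
For $\beta\le1$ this follows from the Hölder condition. For $\beta>1$, apply Markov's polynomial inequality to the Taylor polynomial of $\Delta$ on $\mathcal I$. This gives $\sup_{\mathcal I}|\Delta'|\le C(|\mathcal I|^{-1}\sup_{\mathcal I}|\Delta|+|\mathcal I|^{\beta-1})$, and $|\mathcal I|\asymp Kh$.

For large $K$, (16) and (17) yield
$$\sup_{\mathcal I}|\Delta|\le C(\delta+K^\beta h^\beta),\qquad \omega\le C(\delta/K+K^\beta h^\beta).\qquad∎$$

The next lemma supplies both lower bounds involving $n$. It constructs records of length $m$ that carry little more information than $d$ latent coordinates.

**Lemma 4.** *Let $d\ge n+3$, let $\Sigma_0$ be a random $d\times d$ covariance matrix, and let $\mathcal E=\{\lambda_0I\preceq\Sigma_0\preceq(1-c)I/2\}$ with $\lambda_0>0$. Given $\Sigma_0$, let $F$ have $n$ independent $N(0,\Sigma_0)$ rows. Put $D_v=\operatorname{diag}(e^{v/2},1,\dots,1)$, where $v$ has an independent prior on $[-v_0,v_0]$ and $v_0\le\min(M,1)$. If $R_0$ is the quadratic Bayes risk for estimating $v$ from $D_vF$, then*
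$$\frac{R_{n,m}}{(1-1/n)^2}\ge R_0-4v_0^2\left\{2\Pr(\mathcal E^c)+me^{-d/8}+\frac{Cc\,v_0d}{\lambda_0\sqrt{d-n}}\right\},\tag{18}$$
*where $C$ is an absolute constant.*

*Proof.* Take $V_1\equiv v$ and set all other trajectories to zero. Generate the $n\times m$ error matrix as
$$\varepsilon=d^{-1/2}FL^T+\sqrt c\,Z,$$
where $L$ and $Z$ have independent standard normal entries. Given $(\Sigma_0,L)$, its rows are independent Gaussian vectors with covariance $\Sigma=cI+L\Sigma_0L^T/d$.

Since $\Pr(\chi_d^2>2d)\le e^{-d/8}$, condition (2) fails with probability at most $\Pr(\mathcal E^c)+me^{-d/8}$. Replacing $\Sigma$ by $I$ in that event gives a prior on the parameter space. It changes the joint law by at most this amount in total variation.

In the unmodified construction, given $(F,v)$, the columns of the data are independent $N(0,\Gamma)$ vectors, where
$$\Gamma=D_vFF^TD_v/d+cD_v^2 .$$
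Compare this with $\Gamma'=D_vFF^TD_v/d+cI$. The two matrices differ only in entry $(1,1)$, by $c(e^v-1)$.

On $\mathcal E$, write the first row of $F$ as $\sqrt{\lambda_0}z+f$, with $z$ standard normal and independent of $f$. Condition on $v$, $\Sigma_0$, $f$, the other rows, and the projection of $z$ onto their span. All entries of $\Gamma'$ except $(1,1)$ are now fixed.

That entry is a constant plus $e^v\lambda_0/d$ times a noncentral $\chi^2_{d-n+1}$ variable. Such a variable is the sum of a central $\chi^2_{d-n}$ variable and an independent term. The central density is unimodal and bounded by $C/\sqrt{d-n}$, so a shift by $x$ changes its law by at most $C|x|/\sqrt{d-n}$ in total variation. Thus the laws of $(v,\Gamma)$ and $(v,\Gamma')$ differ by at most
$$\Pr(\mathcal E^c)+Ccv_0d/(\lambda_0\sqrt{d-n}).$$

Data generated from $\Gamma'$ can be simulated from $D_vF$ without knowing $v$, so their Bayes risk is at least $R_0$. Given any $\hat V_1$, estimate $v$ by $(1-1/n)^{-1}\int\hat V_1$, truncated to $[-v_0,v_0]$. Its squared error is at most $4v_0^2$, and at most $(1-1/n)^{-2}\int(\hat V_1-V_1^\circ)^2$. This proves (18). ∎

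**Proof of Theorem 1.**

*Upper bound.* Take $K=K_0$ in Lemma 3. Since $|\Delta|\le4M$ also outside $\mathcal G$, we get $E\Delta(t)^2\le Cr^2$. Averaging over $l$ shows that the matching estimator has mean squared error at most
$$C\{n^{-1}+m^{-2\beta/(2\beta+1)}+m^{-4\alpha}\}.$$
Only (A1), (A2) and (A4) were used. If the construction is undefined, then $n$ or $m$ is bounded and the zero estimator satisfies this bound.

Now assume (A3) and consider the peak estimator. On its window, $\xi_i$ is distributed as $\sqrt{c/2}$ times a standard normal vector plus an independent centered vector. By Jensen's inequality,
$$a_m:=E|\xi_i|_\infty\ge C^{-1}\sqrt{\log m}.$$
The Gaussian Poincaré inequality gives $\operatorname{var}|\xi_i|_\infty\le1$. By (10),
$$\big|\,|Y_i|_\infty/\sigma_i(t)-|\xi_i|_\infty\big|\le C\big(m^{-\alpha}+m^{-b/2}\max_j|\varepsilon_{ij}|\big),$$
and the right side is bounded in $L^2$. Thus $x_i=|Y_i|_\infty/\{a_m\sigma_i(t)\}-1$ satisfies $Ex_i^2\le C/\log m$.

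The truncated log ratio differs from $V_i(t)-V_l(t)$ by at most $C(|x_i|+|x_l|)$. Hence the peak estimator has mean squared error at most $C/\log m$. Use it when $n\le\log m$, and use the matching estimator otherwise.

*Lower bound, first term.* In Lemma 4, take $\Sigma_0=\lambda_0I$ with $\lambda_0=(1-c)/2$, and $d=\lceil2n+8\log(100m)\rceil$. Let $v=\pm v_0$ with equal probabilities, where $v_0=a/\sqrt d$.

The two laws of $D_vF$ have Kullback–Leibler divergence at most $Ca^2$, so $R_0\ge v_0^2/2$ for small $a$. The braces in (18) are at most $1/100+Ca$. A small fixed $a$ therefore gives $R_{n,m}\ge1/(Cd)$.

*Lower bound, remaining terms.* These are the independent-error bounds of Wang et al. (2008), and we give the short arguments. Take $\Sigma=I$ and let only subject 1 have nonzero trajectories.

Put disjoint smooth bumps of width $h_0\asymp m^{-1/(2\beta+1)}$ and heights $\pm ah_0^\beta$ into $V_1$. Changing one sign costs at most $Ca^2$ in Kullback–Leibler divergence. For small $a$, Assouad's lemma gives $R_{n,m}\ge h_0^{2\beta}/C$.

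Next choose an integer $q$ with $\alpha(q+1)\ge1$. Let $g_j$ be i.i.d. bounded variables with the first $q$ standard normal moments; Gaussian quadrature provides such a law. Put $\theta=am^{-\alpha}$ and compare two hypotheses:

- $V_1=0$, and $S_1$ linearly interpolates the values $\theta g_j$ at $j/m$, $0\le j\le m$;
- $V_1=\log(1+\theta^2)$ and $S_1=0$.

Both satisfy (A1) for small $a$. Expand the two marginal densities, divided by the standard normal density, in Hermite polynomials. With $z$ standard normal, their total variation distance is at most
$$\Big\{\sum_{k>q}\theta^{2k}(Eg_1^k-Ez^k)^2/k!\Big\}^{1/2}\le C\theta^{q+1}.$$
The joint laws are thus within $Cm\theta^{q+1}\le1/2$ for small $a$. The targets differ by at least $\theta^2/C$, so $R_{n,m}\ge m^{-4\alpha}/C$. ∎

**Proof of Theorem 2(a).** Eventually $p=\lfloor c_0n\rfloor$ and $r\le Cn^{-1/2}$, while $h^\beta$, $m^{-b}$ and $m^{-2\alpha}$ are $o(n^{-1/2})$. Fix $i$, $t$ and a group $\mathcal C$. All bounds below are uniform in these choices and in the parameters.

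Let $\mathcal G$ be the intersection of the $K$ events of Lemma 1 and the event $\operatorname{tr}\tilde\Sigma\le Cn$. On the long window, $|y_l|^2\le CnW_l^2$, where the $W_l$ are independent with bounded moments. Hence $\Pr(\mathcal G^c)=O(n^{-2})$.

*Step 1: stability.* The long window meets a number of short windows that is bounded independently of $K$. A positive semidefinite matrix with $k$ diagonal blocks is at most $k$ times its block diagonal part. So on $\mathcal G$,
$$I\preceq\Omega_*,\qquad \operatorname{tr}\Omega_*\le Cn,\qquad \phi\Lambda\phi\preceq C\Omega_*\quad(\phi\in\Phi).\tag{19}$$
For positive definite $H$, we have $[H]_k^{-1}\preceq H^{-1}$ and $\operatorname{tr}[H]_k^{-1}\ge k^2/\operatorname{tr}H$. Therefore $A\preceq C(\lambda\Omega_*)^{-1}$ and $\operatorname{tr}A\ge n/C$. Thus $A$ is stable on the long window, with constants that depend on $\lambda$ but not on $K$.

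*Step 2: the ideal quadratic form.* Let $\bar V_{\mathcal R}$ be the average of the reference trajectories, and put
$$\phi=\sigma_i\exp[\{\bar V_{\mathcal R}(t)-V_i(t)\}/2]\in\Phi .$$
Write $\phi\Lambda\phi=LL^T$ with $L$ lower triangular. Then $\|L^{-1}\|\le C$, and the vectors $z_l=L^{-1}\phi\xi_l$ are independent and standard normal. Let $Z$ have rows $z_l^T$, $l\in\mathcal R$, and put
$$B=L^TAL,\qquad B^\circ=\sum_{k\le P}w_k[Z^TZ/N]_k^{-1}.$$

For a further standard normal vector $z$, set $T_k=z^T[Z^TZ]_k^{-1}z$. Append $z^T$ to $Z$ and orthonormalize the columns in order. The result consists of $P$ columns of a Haar orthogonal matrix. Hence the leverages of the appended row, for the first $k$ columns, are jointly distributed as $\ell_k=x_1^2+\dots+x_k^2$, where $x$ is uniform on the unit sphere of $\mathbb R^{N+1}$. In particular,
$$E\ell_k=\tau_k,\qquad \operatorname{cov}(\ell_k,\ell_{k'})=\frac{2\tau_k(1-\tau_{k'})}{N+3}\quad(k\le k').$$
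The Sherman–Morrison formula gives
$$T_k=\frac{\ell_k}{1-\ell_k}=\frac{\tau_k}{1-\tau_k}+\frac{\ell_k-\tau_k}{(1-\tau_k)^2}+\frac{(\ell_k-\tau_k)^2}{(1-\tau_k)^2(1-\ell_k)}.$$
By the moments of the beta distribution, the last term is $O(1/N)$ in $L^2$, uniformly in $k\le P$.

It follows that $z^TB^\circ z/N=\sum_kw_kT_k$ has mean tending to $a_\gamma=\int_0^{1-\gamma}6\tau(1-\tau)\,d\tau$, and
$$\limsup N\operatorname{var}\Big(\sum_kw_kT_k\Big)\le72\int_0^1\!\!\int_0^1\{\min(\tau,\tau')-\tau\tau'\}\,d\tau\,d\tau'=6 .$$
Given $Z$, this form has mean $\operatorname{tr}B^\circ/N$ and variance $2\|B^\circ\|_F^2/N^2$. The law of total variance now gives
$$\operatorname{tr}B^\circ/N\to a_\gamma\ \text{ in probability},\qquad \limsup E\{2\|B^\circ\|_F^2/N\}\le6.\tag{20}$$

*Step 3: the estimated quadratic form.* Put
$$H=Z^TZ/N,\qquad H'=H+\lambda L^{-1}\Omega_*L^{-T},\qquad H''=L^{-1}(\tilde\Sigma+\lambda\Omega_*)L^{-T}.$$
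Since $L$ is lower triangular, $B=\sum_kw_k[H'']_k^{-1}$. For $H_1,H_2\succeq aI$, the resolvent identity and the inequality $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_{\rm tr}$ give
$$\|[H_1]_k^{-1}-[H_2]_k^{-1}\|_F^2\le a^{-3}\|H_1-H_2\|_{\rm tr}.\tag{21}$$

With probability tending to one, $H\succeq I/C_\gamma$, by the bound on extreme singular values of a Gaussian matrix (Davidson and Szarek 2001). By (19), $\|H'-H\|_{\rm tr}\le C\lambda N$ and $H',H''\succeq(\lambda/C)I$.

The estimators $\tilde V_l(t)$ are bounded, and by Theorem 1 they are consistent in mean square for $V_l(t)-\bar V_{\mathcal R}(t)$. The time span of the window tends to zero. Thus (10) and the Cauchy–Schwarz inequality give $E|y_l-\phi\xi_l|^2=o(N)$. Consequently,
$$\|H''-H'\|_{\rm tr}\le\frac CN\sum_{l\in\mathcal R}|y_l-\phi\xi_l|\,(|y_l|+|\phi\xi_l|)=o_p(N).$$
Apply (21) to $(H,H')$ and then to $(H',H'')$. This gives
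$$\|B-B^\circ\|_F/\sqrt N\le C_\gamma\sqrt\lambda+o_p(1),$$
and the same bound follows for $|\operatorname{tr}B-\operatorname{tr}B^\circ|/N$.

Let $v_A=2\|B\|_F^2/(\operatorname{tr}B)^2$. By stability, $Nv_A$ is bounded on $\mathcal G$, so events of vanishing probability do not affect its limiting expectation. For small $\lambda$, (20) yields
$$\limsup nE(v_A1_{\mathcal G})\le\left(\frac{\sqrt6+C_\gamma\sqrt\lambda}{a_\gamma-C_\gamma\sqrt\lambda}\right)^2.\tag{22}$$

*Step 4: expansion of the estimator.* For $l\in\mathcal C\cup\{i\}$, let $Q_l=z_l^TBz_l/\operatorname{tr}B-1$. Given the reference subjects, these variables are independent and centered, with variance $v_A$.

For $l\in\mathcal C$, put $\Delta_l=V_l-V_i-\hat U_{li}$. Then
$$e^{-\hat U_{li}/2}Y_l=e^{\Delta_l/2}\sigma_i(\zeta_l+e_l).$$
On the long window, $\Delta_l$ differs from $\Delta_l(t)$ by at most $C\omega_l$, with $\omega_l$ as in Lemma 3. Since $\phi$ is a constant multiple of $\sigma_i$, Lemma 2(a) gives, on $\mathcal G$,
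$$\frac{|e^{-\hat U_{li}/2}Y_l|_A^2}{\nu_A(\sigma_i)^2}=e^{\Delta_l(t)}(1+Q_l+R_l),\qquad \frac{|Y_i|_A^2}{\nu_A(\sigma_i)^2}=1+Q_i+R_i .$$
With $\omega_i=0$ and $Q_l'$ the linear term in (15), the remainders satisfy
$$|R_l|\le C_\lambda\{(\omega_l+m^{-b})W_l^2+|Q_l'|+m^{-2\alpha}\}.$$
This bound is pathwise, so the dependence of $\hat U_{li}$ on the two subjects is harmless. Lemmas 2 and 3 and Hölder's inequality give
$$\|1_{\mathcal G}R_l\|_{L^4}\le\{C_\lambda K^{-1/2}+o(1)\}n^{-1/2},\qquad \|1_{\mathcal G}Q_l\|_{L^4}=O(n^{-1/2}).$$

Outside an event of probability $O(n^{-2})$, all $|Q_l+R_l|\le1/2$, and then the truncation in (9) is inactive. Expanding the logarithm gives
$$\big\|U_l^*-(V_l-V_i)(t)-1_{\mathcal G}(Q_l-Q_i)\big\|_{L^2}\le\{C_\lambda K^{-1/2}+o(1)\}n^{-1/2}.$$
The average of $Q_l-Q_i$ over $\mathcal C$ has conditional variance at most $(1+1/g)v_A$. By Minkowski's inequality across groups and (22), $\sqrt n$ times the root mean squared error of the refined estimator has limit superior at most
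$$\sqrt{1+1/g}\;\frac{\sqrt6+C_\gamma\sqrt\lambda}{a_\gamma-C_\gamma\sqrt\lambda}+C_\lambda K^{-1/2}.$$
Choose $\gamma$ small, then $\lambda$ small, then $K$ and $g$ large. Since $a_\gamma\to1$ as $\gamma\to0$, the bound can be made arbitrarily close to $\sqrt6$. ∎

**Proof of Theorem 2(b).** We apply Lemma 4 with a random block autoregression. Fix an integer $K\ge2$ and $\tau\ge1$, and put $q=\lceil n/K\rceil$ and $d=(K+1)q$. Define $n\times q$ blocks by
$$F_0=Z_0,\qquad F_k=\tau^kn^{-1/2}F_{<k}B_k+Z_k,\quad k=1,\dots,K,$$
where $F_{<k}=(F_0,\dots,F_{k-1})$, and the $B_k$ and $Z_k$ have independent standard normal entries.

Then $F=(F_0,\dots,F_K)$ satisfies $F(I-B)=Z$, where $B$ is strictly block upper triangular with block columns $\tau^kn^{-1/2}B_k$. Given $B$, the rows of $F$ are independent Gaussian vectors with covariance $(I-B)^{-T}(I-B)^{-1}$.

With probability tending to one, $\max_k\|B_k\|\le3\sqrt n$. Since $B^{K+1}=0$, the eigenvalues of this covariance are then bounded above and below by positive constants depending only on $K$ and $\tau$. Multiplying $F$ by a known constant, which does not change the experiment, gives $\Pr(\mathcal E)\to1$ in Lemma 4 for all $c\le1/2$, with $\lambda_0=\lambda_0(K,\tau)$.

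We compute the Fisher information $I_n$ for $v$ in $D_vF$, with $B$ integrated out. Given the earlier observed blocks, the columns of $D_vF_k$ are independent centered Gaussian vectors with covariance
$$\tau^{2k}n^{-1}(D_vF_{<k})(D_vF_{<k})^T+D_v^2 .$$
Only the last term depends on $v$ once those blocks are fixed. The chain rule for information gives, for every $v$,
$$I_n=\frac q2\sum_{k=0}^KE\{(H_k)_{11}^2\},\qquad H_k=(I+\tau^{2k}n^{-1}F_{<k}F_{<k}^T)^{-1},\quad H_0=I.\tag{23}$$

On the event above, the restriction of $I-B$ to the first $k$ blocks has norm at most $C_K\tau^{k-1}$. Hence
$$\tau^{2k}F_{<k}F_{<k}^T\succeq C_K^{-2}\tau^2Z_{<k}Z_{<k}^T .$$
Let $k'=\min(k,K-1)$, and let $\Pi_k$ project onto the orthogonal complement of the columns of $Z_{<k'}$. With probability tending to one, the nonzero singular values of $Z_{<k'}$ are at least $\sqrt n/C_K$. Then $H_k\preceq\Pi_k+C_K\tau^{-2}I$.

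For $k\ge1$, the entry $(\Pi_k)_{11}$ has a beta distribution and tends to $1-k'/K$ in probability. Since $0\preceq H_k\preceq I$ always, (23) gives
$$\limsup\frac{I_n}n\le J_{K,\tau}:=\frac1{2K}\sum_{k=0}^K\Big\{1-\frac{\min(k,K-1)}K+\frac{C_K}{\tau^2}\Big\}^2 .$$
As $\tau\to\infty$ and then $K\to\infty$,
$$J_{K,\tau}\to\frac12\int_0^1(1-x)^2dx=\frac16 .$$

Put $v_0=a/\sqrt n$, and give $v$ the density $v_0^{-1}\cos^2\{\pi v/(2v_0)\}$ on $[-v_0,v_0]$. Its Fisher information is $\pi^2/v_0^2$. The van Trees inequality (Gill and Levit 1995) gives $R_0\ge(I_n+\pi^2/v_0^2)^{-1}$.

Since $n/\log m\to\infty$, we have $me^{-d/8}\to0$. Also $d-n\ge n/K$. Therefore (18) gives
$$\liminf nR_{n,m}\ge(J_{K,\tau}+\pi^2/a^2)^{-1}-C_{K,\tau}\,a^3c ,$$
where $C_{K,\tau}$ does not depend on $c$. Choose $K,\tau,a$ so that the first term exceeds $6-\epsilon/2$, and then choose $c$ small. ∎

**Proof of Theorem 3.** Put $\theta=p^{-1}+m^{-2\alpha}$, with $p$ as in the covariance estimator. Then $\theta\ge1/n$, $h^b\le1/p$, and $\theta$ has the order of the right side of (5). Lemmas 1 and 2 apply with $b$ in place of $\beta$.

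Condition on all trajectories and on the reference half, and work on the event $\mathcal G$ for the window at $t$. Write $\nu(t)=\nu_{\Omega^{-1}}(1)$. By (10) and (15),
$$|Y_i|^2_{\Omega^{-1}}=e^{V_i(t)}\nu(t)^2(1+Q_i+R_i),$$
where $Q_i$ now includes the linear term, and
$$EQ_i=0,\qquad EQ_i^2\le C/p,\qquad |R_i|\le C(h^bW_i^2+m^{-2\alpha}).$$

By (13), $V_i(t)+\log\nu(t)^2$ is bounded. Choose the truncation level to exceed this bound by one. Then $\eta_i(t)=Z_i(t)-V_i(t)-\log\nu(t)^2$ satisfies
$$|\eta_i(t)-(Q_i+R_i)|\le C\min\{(Q_i+R_i)^2,\ |Q_i+R_i|\}.$$
Consequently,
$$|E\eta_i(t)|\le C\theta,\qquad E\eta_i(t)^2\le C\theta.\tag{24}$$
The $\eta_i(t)$ are conditionally independent within a half. Outside $\mathcal G$, define $\nu(t)=1$, so that $\eta_i(t)$ is always bounded.

The term $\log\nu(t)^2$ cancels when we center within a half. Let $V_i'$ and $\eta_i'$ be the versions centered in this way, so that $\check V_i=V_i'+\eta_i'$. Applying (24) to each half gives
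$$E\Big\{n^{-1}\sum_iV_i'(s)\eta_i(t)\Big\}^2\le C(\theta^2+\theta/n+e^{-n/C})\le C\theta^2,$$
and replacing $\eta_i$ by $\eta_i'$ leaves this sum unchanged. Also,
$$E\Big\|n^{-1}\sum_i\eta_i'\otimes\eta_i'\Big\|_{L^2}\le n^{-1}\sum_iE\|\eta_i\|_{L^2}^2\le C\theta .$$
Finally, $G_n-n^{-1}\sum_iV_i'\otimes V_i'$ is the covariance between the two half means. Its expected norm is $O(1/n)$ because the $V_i$ are i.i.d. These three bounds prove (5).

Under the growth condition, $\|\hat G-G_n\|_{L^2}=o_p(n^{-1/2})$. Part (a) follows from the central limit theorem in Hilbert space. Part (b) follows from the differentiability of simple eigenvalues and their eigenfunctions as functions of the operator (Dauxois, Pousse and Romain 1982).

For (c), compare the multiplier sum with the one formed from $V_i^\circ$ and $G_n$. All trajectories involved are bounded, so the conditional second moment of the difference is at most
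$$Cn^{-1}\sum_i\|\check V_i-V_i^\circ\|_{L^2}^2=o_p(1).$$
The sum formed from the $V_i^\circ$ is conditionally Gaussian. By the law of large numbers, its covariance operator converges in trace norm to that of the limit in (a). This proves (c). ∎
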